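# Smoothing Depth of Graph Attention: A Sharp Conductance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based graph neural networks (GNNs) propagate features with weights that change from layer to layer. For softmax attention with bounded logits, the product of these weights, called the cumulative attention, becomes smooth at infinite depth. On sparse graphs with $n$ nodes, however, the known general rates take effect only after polynomially many layers. In this work, we give a sharp condition under which logarithmically many layers suffice. Let $\Delta$ bound the difference between two logits of the same node. On every expander, the cumulative attention is smooth after $O(\log n)$ layers whenever $\tanh(\Delta/2)$ is below the conductance of small sets, however the logits are chosen at each layer. On random $d$-regular graphs, the worst-case depth is $\Theta(\log n)$ if $e^\Delta<d-1$ and $n^{\Theta(1)}$ if $e^\Delta>d-1$. In an explicit window around this threshold, we also determine the leading constant for the worst pair of nodes below it, and the exponent above it.

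## 1. Introduction

Graph attention networks (Veličković et al., 2018; Brody et al., 2022) let every node decide, at every layer, how much weight each neighbor receives. To study many such layers together, Lee et al. (2023) introduced the cumulative attention matrix $T^{(k)}$ and a score $S(T^{(k)})$ that measures how much its rows differ. Their Theorem 2 states that $S(T^{(k)})\to0$ for GATv2 on a connected non-bipartite graph, provided that parameters and features are bounded. It gives no rate.

Later work supplied rates. Wu et al. (2023) proved exponential over-smoothing through the joint spectral radius, and Roth and Liebig (2023) related the phenomenon to rank collapse. For graphs with self-loops, Wu et al. (2024) obtained the explicit bound $C(1-\alpha_{\min}^{R})^{k/R}$, where $R$ is the radius and $\alpha_{\min}$ is a lower bound on the attention along edges. A bounded-degree graph has $R=\Omega(\log n)$, so this bound needs $n^{\Omega(1)}$ layers, even for uniform attention.

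How selective must attention be to postpone smoothing beyond logarithmic depth? The closest answer we know concerns a single reversible Markov chain. Olesker-Taylor et al. (2024) consider a $d$-regular expander with spectral gap $g$, whose adjacent edge weights differ by a factor of at most $\kappa$. They show that mixing remains logarithmic if $\kappa\le1+g/32$ and can be polynomial if $\kappa\ge2d$. Their positive result bounds the spectral gap of one matrix, which does not control products of different, non-reversible matrices.

In this work, we treat arbitrary products and locate the transition. We make two contributions.

1. **Upper Bounds on Every Graph.** We bound the smoothing depth in terms of conductance. On expanders, the bound improves from polynomial to logarithmic whenever $\tanh(\Delta/2)$ is below the small-set conductance (Theorem 1). For larger $\Delta$, it is polynomial, with an exponent that vanishes at the threshold (Theorem 2).
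2. **Matching Lower Bounds.** On random $d$-regular graphs, the threshold is exactly $e^\Delta=d-1$. Near it, we find the exact leading constant and the exact exponent (Theorem 3).

## 2. Preliminaries

**Graphs.** Let $G=(V,E)$ be an undirected, connected, non-bipartite graph on $n\ge2$ nodes. Self-loops are allowed. Node $i$ has neighbor set $N(i)$ and degree $d_i=|N(i)|$. The simple random walk has transition probabilities $P_{ij}=1/d_i$ for $j\in N(i)$ and stationary distribution $\pi_i=d_i/\sum_jd_j$.

Put $n_*=1/\min_i\pi_i$. Then $n_*\le n^2$, and $n_*=n$ for regular graphs. The absolute spectral gap $g\in(0,1]$ is one minus the largest modulus of an eigenvalue of $P$ other than $1$.

**Conductance.** Let $Q_{ij}=\pi_iP_{ij}=Q_{ji}$ and $Q(W,W')=\sum_{i\in W,j\in W'}Q_{ij}$. For $0<\eta\le1/2$, define
$$\Phi_\eta=\min_{0<\pi(W)\le\eta}\frac{Q(W,V\setminus W)}{\pi(W)},$$
with $\Phi_\eta=1$ if there is no such $W$. The usual conductance is $\Phi_{1/2}$, and $\Phi_\eta\ge\Phi_{1/2}>0$.

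**Edge Attention.** We use only one property of an attention layer.

**Definition 1.** For $\Delta\ge0$, let $\mathcal M_\Delta$ be the set of row-stochastic matrices $\mathcal A=(\alpha_{ij})$ such that $\alpha_{ij}=0$ for $j\notin N(i)$ and $\alpha_{ij}\le e^\Delta\alpha_{ij'}$ for all $j,j'\in N(i)$. We call $\Delta$ the ***logit range***.

The set $\mathcal M_\Delta$ is convex. It consists of the softmax attention matrices whose logits differ by at most $\Delta$ within each row. Under the boundedness assumption of Lee et al. (2023), all layers of GATv2 lie in a common $\mathcal M_\Delta$.

**Cumulative Attention.** For $\mathcal A^{(1)},\dots,\mathcal A^{(k)}\in\mathcal M_\Delta$, let $T^{(k)}=\mathcal A^{(k)}\cdots\mathcal A^{(1)}$. For a stochastic matrix $T$ with rows $T_i$, put
$$S(T)=\binom n2^{-1}\sum_{i<j}\|T_i-T_j\|_1,\qquad S_{\max}(T)=\max_{i,j}\|T_i-T_j\|_1 .$$
Then $S\le S_{\max}\le2$, and $S$ is the score of Lee et al. (2023). Their score normalizes rows first, so nonzero hop attention of a single sign does not affect it, and we omit hop attention.

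**Definition 2.** Fix $s\in(0,2)$. The ***smoothing depth*** $\tau=\tau(G,\Delta,s)$ is the least $k_0$ such that $S(T^{(k)})\le s$ for all $k\ge k_0$ and all choices of layers in $\mathcal M_\Delta$. Using $S_{\max}$ instead defines $\tau_{\max}\ge\tau$.

## 3. Theoretical Analysis of Smoothing Depth

How much can attention resist the expansion of the graph? In this section, we measure expansion on the same scale as the logits. Proofs are deferred to Appendix A.

**Assumption 1.** The numbers $\eta\in(0,1/2]$ and $\Lambda>0$ satisfy $\Phi_\eta\ge\tanh(\Lambda/2)$.

Every graph under consideration satisfies this for some $\Lambda$.

### 3.1. Logarithmic Depth Below the Threshold

For $0\le\Delta<\Lambda$, define
$$h(\Delta,\Lambda)=\min\Big\{\Lambda\tanh\frac{\Lambda-\Delta}2,\ \ \Lambda-\Delta+1-\frac{\Delta}{e^\Delta-1}\Big\}.\tag{1}$$
The last fraction is read as $1$ at $\Delta=0$. It never exceeds $1$, so $h>0$.

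**Theorem 1.** *Under Assumption 1, let $0\le\Delta<\Lambda$, $h=h(\Delta,\Lambda)$ and $\epsilon\in(0,1]$. For every $k$ and all layers in $\mathcal M_\Delta$,*
$$S(T^{(k)})\le S_{\max}(T^{(k)})\le4\exp\Big(-c\min(g,h)\Big(k-(1+\epsilon)\frac{\log n_*}{h}\Big)\Big).$$
*Here $c>0$ depends only on $\epsilon$, $\eta$, and an upper bound on $\Lambda^2/\min(g,h)$.*

If $\eta,\Lambda,\Delta$ are fixed and $g$ is bounded below, this gives $\tau_{\max}\le(1+o(1))(\log n_*)/h$. Beyond that depth, the decay rate is independent of the size and the degrees of the graph. The theorem also applies to graphs that expand poorly.

**Corollary 1.** *Let $\phi,\epsilon\in(0,1]$. If $\Phi_{1/2}\ge\phi$, $g\ge\phi^2/2$ and $\Delta\le2(1-\epsilon)\phi$, then $\tau_{\max}\le C_\epsilon\,\phi^{-2}\log(4n/s)$.*

**Remark 1.** By Cheeger's inequality, the condition on $g$ is automatic when no negative eigenvalue exceeds the second eigenvalue in modulus. Thus the classical conductance bound on mixing (Sinclair and Jerrum, 1989) extends to arbitrary layer-dependent attention in this range.

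The main step is the following estimate, in which $\|f\|_{p,\pi}=(\sum_i\pi_i|f_i|^p)^{1/p}$. For large $p$, it says that no attention layer can preserve a signal with small support.

**Lemma 1.** *Under Assumption 1, let $\Delta<\Lambda$, $\mathcal A\in\mathcal M_\Delta$ and $p>1$. If $f\ge0$ and $\pi(f>0)\le\eta/(1+e^\Lambda)$, then*
$$\|\mathcal Af\|_{p,\pi}^p\le\exp\Big(-h(\Delta,\Lambda)+\frac{\Lambda^2}{2(p-1)}\Big)\|f\|_{p,\pi}^p .$$

### 3.2. Polynomial Depth Above the Threshold

For a larger logit range, we compare the network with one whose logits have been scaled down.

**Theorem 2.** *Under Assumption 1, let $\Delta\ge\Lambda$, $\epsilon>0$, and*
$$\bar\theta=\inf_{0\le\Delta'<\Lambda}\frac{(\Delta-\Delta')^2}{8\,h(\Delta',\Lambda)}.$$
*For every $k$ and all layers in $\mathcal M_\Delta$,*
$$S_{\max}(T^{(k)})\le4\exp\big(-c\,k\,n_*^{-\bar\theta-\epsilon}\big).$$
*Here $c>0$ depends only on $\epsilon,\eta,\Lambda,\Delta$ and a lower bound on $g$. If $\Delta=\Lambda$, then $\bar\theta=0$.*

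Theorems 1 and 2 together cover every graph and every finite logit range. In particular, they contain the GATv2 statement of Lee et al. (2023).

## 4. Sharpness of the Threshold

Can attention delay smoothing as soon as the threshold is crossed? We show that it can on random regular graphs. Fix $d\ge3$, and let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes. Put
$$\Lambda_d=\log(d-1),\qquad\delta_d=\min\{1/3,\,1/\Lambda_d\},$$
so that $\tanh(\Lambda_d/2)=(d-2)/d$. We use two known facts, each holding with probability tending to $1$.

- **(F1)** For every $\phi<(d-2)/d$, we have $\Phi_\eta\ge\phi$ for a constant $\eta=\eta(d,\phi)>0$ (Hoory et al., 2006, Theorem 4.16).
- **(F2)** $g\ge1-2\sqrt{d-1}/d-o(1)$ (Friedman, 2008).

**Theorem 3.** *Fix $\Delta\ge0$ and $s\in(0,2)$. The following hold with probability tending to $1$ as $n\to\infty$.*

*(a) If $\Delta<\Lambda_d$, then $\tau$ and $\tau_{\max}$ are $\Theta(\log n)$. If, in addition, $d\le8$ or $\Lambda_d-\Delta\le\delta_d$, then*
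$$\tau_{\max}=(1+o(1))\,\frac{d-1+e^\Delta}{d-1-e^\Delta}\,\log_{d-1}n .$$

*(b) If $\Delta=\Lambda_d$, then $\tau_{\max}/\log n\to\infty$ and $\tau_{\max}=n^{o(1)}$.*

*(c) If $\Delta>\Lambda_d$ and $\theta=\Delta/\Lambda_d-1$, then $n^{\min(\theta,1)-o(1)}\le\tau\le\tau_{\max}\le n^{O(1)}$. If, in addition, $\Delta-\Lambda_d\le\delta_d$, then both $\tau$ and $\tau_{\max}$ equal $n^{\theta+o(1)}$.*

**Remark 2.** At $\Delta=0$, the formula in (a) is the known mixing time of the simple random walk (Lubetzky and Sly, 2010).

**Remark 3.** The lower bound in (c) uses the same reversible matrix at every layer, and keeps $S$ within $o(1)$ of its maximum value $2$. On these graphs, therefore, neither layer dependence nor non-reversibility lowers the threshold. It also follows that the transition studied by Olesker-Taylor et al. (2024) occurs at exactly $\kappa=d-1$ on random regular graphs.

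## 5. Discussion

Smoothing of cumulative attention is known in probability as merging of a time-inhomogeneous Markov chain. Quantitative results usually require a common invariant measure, or evolving measures that stay comparable to a fixed one (Saloff-Coste and Zúñiga, 2010). Attention layers need not have either property. We instead prove an $L^p$-type bound on the rows directly from conductance.

Our proofs draw on several earlier ideas. Spreading a walk first and finishing with the spectral gap is a familiar route to cutoff (Hermon, 2017; Ozawa, 2020). Lemma 2 is a fractional form of the orientation theorem of Hakimi (1965). Olesker-Taylor et al. (2024) use power-mean comparisons with the simple random walk, as well as traps built from distances, which go back to Azar et al. (1996). Our additions are the contraction up to the exact threshold, its iteration without an invariant measure, and the matching estimates of Theorem 3.

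The results have limits. They concern row-normalized nonnegative attention, so they do not cover FAGCN or AERO-GNN. They apply to the attention matrices of nonlinear networks, but $T^{(k)}$ describes the features only under linear propagation. The lower bounds are worst cases over $\mathcal M_\Delta$ on graphs without self-loops, and we do not claim that a particular trained architecture attains them. The exact order at $\Delta=\Lambda_d$ remains open, as do the constant and exponent for general $\Delta$ outside the stated ranges.

## A. Proofs

We repeatedly use Hoeffding's lemma: if $Y$ takes values in an interval of length $L$, then $\log\mathbb Ee^Y\le\mathbb EY+L^2/8$. A *$t$-product* is a product of $t$ matrices from $\mathcal M_\Delta$. Throughout, $\kappa=e^\Delta$.

### A.1. Regarding Logarithmic Depth

In this subsection, put $r=e^\Lambda$, $q=1/(1+r)$ and $h=h(\Delta,\Lambda)$. Assumption 1 says that $Q(W,W)\le2q\,\pi(W)$ whenever $\pi(W)\le\eta$.

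**Lemma 2.** *For all $W,W'\subseteq V$ with $\pi(W')\le q\eta$,*
$$Q(W,W')\le q\big(\pi(W)+\pi(W')\big).\tag{2}$$
*Moreover, if $\pi(U)\le q\eta$, there are numbers $y_{ij}\in[0,1]$, for $j\in N(i)$, such that*
$$\sum_jP_{ij}y_{ij}=q\quad(i\in V),\qquad\sum_iQ_{ij}(1-y_{ij})\le q\pi_j\quad(j\in U).$$

*Proof.* If $\pi(W)+\pi(W')>\eta$, then (2) follows from $Q(W,W')\le\pi(W')\le q\eta$. Otherwise, by the symmetry of $Q$,
$$2Q(W,W')\le Q(W\cup W',W\cup W')+Q(W\cap W',W\cap W')\le2q\big(\pi(W)+\pi(W')\big).$$

Next, give each $i\in V$ a row bin of capacity $q\pi_i$, and each $j\in U$ a column bin of capacity $q\pi_j$. We want to split each mass $Q_{ij}$, $j\in U$, between row bin $i$ and column bin $j$. By the max-flow min-cut theorem, this is possible if every set of pairs has mass at most the total capacity of the bins it touches. That condition follows from (2).

Let $y_{ij}$ be the fraction sent to the row bin, with $y_{ij}=0$ for $j\notin U$. Finally, increase the $y_{ij}$ in each row until $\sum_jP_{ij}y_{ij}=q$. This preserves the column inequalities. ∎

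*Proof of Lemma 1.* Apply Lemma 2 to $U=\{f>0\}$, and set
$$Z_0=q(\kappa+r),\qquad a=\frac{\kappa}{rZ_0},\qquad b=\frac r{Z_0},\qquad R_{ij}=P_{ij}\big(ay_{ij}+b(1-y_{ij})\big).$$
Since $a\le b$ and $(1-q)a+qb=1$, we have
$$\sum_i\pi_iR_{ij}\le\pi_j\qquad(j\in U).\tag{3}$$

Fix a row $i$. Write $\alpha_{ij}=P_{ij}w_j/Z$ with $w_j\in[1,\kappa]$ and $Z=\sum_jP_{ij}w_j$. Let $z_j=\log(\alpha_{ij}/R_{ij})$ for $j\in N(i)$. These numbers lie in an interval of length $\Delta+\log(b/a)=2\Lambda$. We claim that
$$\sum_j\alpha_{ij}z_j\le-h.\tag{4}$$

By concavity of the logarithm,
$$z_j\le\log w_j+\log(Z_0/Z)+y_{ij}(\Lambda-\Delta)-(1-y_{ij})\Lambda .$$
Using $Z\log(Z_0/Z)\le Z_0-Z$, we obtain
$$Z\Big(h+\sum_j\alpha_{ij}z_j\Big)\le Z_0+\sum_jP_{ij}\big(y_{ij}F_1(w_j)+(1-y_{ij})F_0(w_j)\big),\tag{5}$$
where
$$F_1(w)=w(\log w+h-1+\Lambda-\Delta),\qquad F_0(w)=w(\log w+h-1-\Lambda).$$
Both functions are convex, so their maxima on $[1,\kappa]$ occur at endpoints. We have
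$$F_1(\kappa)-F_1(1)=\kappa\Delta-(\kappa-1)+(\kappa-1)(h+\Lambda-\Delta)\ge0,$$
because $\kappa\log\kappa\ge\kappa-1$. By the second term of (1),
$$F_0(\kappa)-F_0(1)=\kappa\Delta-(\kappa-1)(\Lambda+1-h)\le0.$$
The right side of (5) is therefore at most
$$Z_0+qF_1(\kappa)+qrF_0(1)=Z_0\Big(h-\Lambda\,\frac{r-\kappa}{r+\kappa}\Big).$$
This is nonpositive by the first term of (1), which proves (4).

Hölder's inequality, followed by Hoeffding's lemma and (4), gives
$$(\mathcal Af)_i^p\le\Big(\sum_j\alpha_{ij}e^{z_j/(p-1)}\Big)^{p-1}\sum_jR_{ij}f_j^p\le e^{-h+\Lambda^2/(2(p-1))}\sum_jR_{ij}f_j^p .$$
Multiply by $\pi_i$, sum over $i$, and use (3). ∎

**Choice of Constants.** Let $g_0=\min(g,h)\le1$ and $B\ge\Lambda^2/g_0$. Put
$$p=2+B/\epsilon,\qquad\rho=\exp\Big(-\frac{h}{(1+\epsilon)p}\Big)\le e^{-g_0/(2p)}.$$
Then $\Lambda^2/(2(p-1))\le\epsilon h/(1+\epsilon)$. Hence Lemma 1 gives $\|\mathcal Af\|_{p,\pi}\le\rho\|f\|_{p,\pi}$ whenever $f\ge0$ and $\pi(f>0)\le q\eta$.

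For a probability row vector $\mu$, write
$$\|\mu\|_*=\sup\{\mu f:f\ge0,\ \|f\|_{p,\pi}\le1\}=\|\mu/\pi\|_{p/(p-1),\pi}.$$

**Lemma 3.** *There is $K=K(\epsilon,\eta,B)$ such that $\|\mu M\|_*\le K+\rho^t\|\mu\|_*$ for every $t$-product $M$ and every probability vector $\mu$.*

*Proof.* We start with a crude bound. In the notation of the previous proof, $w_j^2\le(\kappa+1)w_j-\kappa$, so
$$\sum_{j\in N(i)}\frac{\alpha_{ij}^2}{P_{ij}}\le\frac{(\kappa+1)Z-\kappa}{Z^2}\le\frac{(\kappa+1)^2}{4\kappa}=\cosh^2(\Delta/2)\le e^{\Delta^2/4}.$$
Thus the likelihood ratio of $l$ attention steps with respect to the simple random walk has second moment at most $e^{l\Delta^2/4}$. Start both walks from $\pi$. By Cauchy–Schwarz and $p\ge2$, every $l$-product $M'$ and every $u\ge0$ satisfy
$$\pi M'u\le e^{l\Delta^2/8}\|u\|_{p,\pi}.\tag{6}$$

Now let $f_0\ge0$ with $\|f_0\|_{p,\pi}\le1$, and let $f_t=\mathcal A_tf_{t-1}$ for an arbitrary sequence $\mathcal A_t\in\mathcal M_\Delta$. Set $m_{-1}=0$, and let $m_t$ be the least $m\ge m_{t-1}$ with $\pi(f_t>m)\le q\eta$. Put $u_t=(f_t-m_t)_+$. Since the matrices are stochastic,
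$$u_{t+1}\le(f_{t+1}-m_t)_+\le\mathcal A_{t+1}u_t.$$
Each $u_t$ has support of measure at most $q\eta$, so $\|u_t\|_{p,\pi}\le\rho^t$.

It remains to bound $m_t$. Let $L=\lceil2p/g_0\rceil$, so that $\rho^L\le1/e$ and $L\Delta^2\le3pB$. Let
$$K_1=e^{pB}(1+e^{\sqrt B})/\eta\ \ge\ e^{L\Delta^2/8}/(q\eta).$$
Markov's inequality gives $m_0\le K_1$. For $1\le l\le L$, we have $f_{t+l}\le m_t+\mathcal A_{t+l}\cdots\mathcal A_{t+1}u_t$. By (6) and Markov's inequality,
$$\pi(f_{t+l}>m_t+K_1\rho^t)\le q\eta.$$
Induction on $l$ yields $m_{t+L}\le m_t+K_1\rho^t$. Therefore, for all $t$,
$$m_t\le K_1+K_1\sum_{j\ge0}e^{-j}\le3K_1=:K.$$
Finally, $\mu f_t\le m_t+\mu u_t\le K+\rho^t\|\mu\|_*$. ∎

**Lemma 4.** *Let $M=\mathcal A_1\cdots\mathcal A_t$ and $\tilde M=\tilde{\mathcal A}_1\cdots\tilde{\mathcal A}_t$ be $t$-products. Suppose that $\mathrm{KL}(\tilde\alpha\,\|\,\alpha)\le J$ for all corresponding rows $\tilde\alpha,\alpha$ of corresponding factors. If probability vectors $\mu,\nu$ satisfy $\|\mu\tilde M-\nu\tilde M\|_1\le1$, then*
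$$\sum_j\min\{(\mu M)_j,(\nu M)_j\}\ge\tfrac14\exp\big(-tJ-4\Delta\sqrt t\big).$$

*Proof.* Run the chain with kernels $\tilde{\mathcal A}_l$, and sum $\log(\tilde\alpha/\alpha)$ along its path. Given the past, each term has mean at most $J$. It lies in an interval of length $2\Delta$, so its variance is at most $\Delta^2$. By Chebyshev's inequality for the martingale part, the sum exceeds $x=tJ+4\Delta\sqrt t$ with probability at most $1/16$.

Changing measure on the remaining paths gives, for every set $W$,
$$\mu M(W)+\nu M(W^c)\ge e^{-x}\Big(\mu\tilde M(W)+\nu\tilde M(W^c)-\tfrac18\Big)\ge\tfrac38e^{-x}.$$
Take $W=\{j:(\mu M)_j\le(\nu M)_j\}$. ∎

**Scaling the Logits.** For $0\le\Delta'<\Delta$, the rows $\tilde\alpha_{ij}\propto\alpha_{ij}^{\Delta'/\Delta}$ on $N(i)$ define a matrix in $\mathcal M_{\Delta'}$. Within a row, $\log(\alpha_{ij}/\tilde\alpha_{ij})$ varies by at most $\Delta-\Delta'$. Hoeffding's lemma gives
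$$\mathrm{KL}(\tilde\alpha\,\|\,\alpha)\le(\Delta-\Delta')^2/8.\tag{7}$$
In particular, Lemma 4 always applies with $\tilde M=P^t$ and $J=\Delta^2/8$.

*Proof of Theorem 1.* Call a probability vector $\mu$ *spread* if $\|\mu\|_*\le K+1$. A point mass has norm at most $n_*^{1/p}$. By Lemma 3, it is spread after $\lceil k_0\rceil$ steps, where $k_0=(1+\epsilon)(\log n_*)/h$.

Let $t_1=\lceil(p/g_0)\log(4K+4)\rceil$. Then $t_1\le C/g_0$ for some $C=C(\epsilon,\eta,B)$. The operator $P^t-\mathbf1\pi$ has norm at most $2$ on $L^1(\pi)$ and at most $e^{-gt}$ on $L^2(\pi)$. By the Riesz–Thorin theorem, its norm on $L^{p/(p-1)}(\pi)$ is at most $2e^{-2gt/p}$. By reversibility, every spread $\mu$ therefore satisfies $\|\mu P^{t_1}-\pi\|_1\le1/2$.

Let $\mu,\nu$ be spread, and let $M$ be a $t_1$-product. Since $t_1\Delta^2\le CB$, Lemma 4 shows that $\mu M$ and $\nu M$ dominate a common nonnegative vector of mass
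$$\omega=\tfrac14\exp\big(-CB/8-4\sqrt{CB}\big).$$
Subtract this vector and renormalize. Then $\mu M-\nu M=(1-\omega)(\mu'-\nu')$ for probability vectors $\mu',\nu'$. By Lemma 3, their norms are at most $(2K+1)/(1-\omega)\le4K+4$. After $2t_1$ further steps they are spread again, by the same lemma.

Thus every block of $3t_1$ steps contributes a factor $1-\omega$. For $k\ge k_0$,
$$S_{\max}(T^{(k)})\le2(1-\omega)^{\lfloor(k-\lceil k_0\rceil)/(3t_1)\rfloor}\le2e^{2\omega}\exp\Big(-\frac{\omega g_0}{3C}(k-k_0)\Big).$$
Since $2e^{2\omega}\le4$, the claim holds with $c=\omega/(3C)$. For $k<k_0$ it is trivial. ∎

*Proof of Corollary 1.* Take $\eta=1/2$ and $\Lambda=2\phi$. Then $h\ge\min\{2\phi\tanh(\epsilon\phi),2\epsilon\phi\}\ge\epsilon\phi^2$. Hence $\Lambda^2/\min(g,h)\le8/\epsilon$, and Theorem 1 applies with $n_*\le n^2$. ∎

### A.2. Regarding Polynomial Depth

**Lemma 5.** *Under Assumption 1, let $0\le\Delta'<\Lambda\le\Delta$. Suppose that each matrix in $\mathcal M_\Delta$ has a counterpart in $\mathcal M_{\Delta'}$ with $\mathrm{KL}(\tilde\alpha\,\|\,\alpha)\le J$ in every row. Then the bound of Theorem 2 holds with $J/h(\Delta',\Lambda)$ in place of $\bar\theta$, and with $c$ also depending on $\Delta'$ and $J$.*

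*Proof.* Write $h=h(\Delta',\Lambda)$, and choose $\epsilon'\in(0,1]$ with $\epsilon'J/h\le\epsilon/2$. By Theorem 1, there is $t=(1+\epsilon')(\log n_*)/h+O(1)$ such that all products of $t$ matrices from $\mathcal M_{\Delta'}$ have $S_{\max}\le1$. By Lemma 4, every $t$-product has $S_{\max}/2\le1-\omega$, where $\omega=\frac14e^{-tJ-4\Delta\sqrt t}$.

The quantity $S_{\max}/2$ is the Dobrushin coefficient, which is submultiplicative. Hence
$$S_{\max}(T^{(k)})\le2(1-\omega)^{\lfloor k/t\rfloor}\le4e^{-\omega k/t}.$$
Finally, $\omega/t\ge c\,n_*^{-J/h-\epsilon}$, because $te^{4\Delta\sqrt t}=n_*^{o(1)}$. ∎

*Proof of Theorem 2.* Choose $\Delta'$ attaining the infimum to within $\epsilon/2$. Apply (7) and Lemma 5 with $\epsilon/2$. If $\Delta=\Lambda$, then $h(\Lambda-\delta,\Lambda)\ge\min\{\Lambda\tanh(\delta/2),\delta\}$, and letting $\delta\to0$ gives $\bar\theta=0$. ∎

On regular graphs, (7) can be sharpened.

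**Lemma 6.** *Let $G$ be $d$-regular with $d\ge3$, and let $0<\delta\le1/3$. Each matrix in $\mathcal M_{\Lambda_d+\delta}$ has a counterpart in $\mathcal M_{\Lambda_d-\delta}$ with $\mathrm{KL}(\tilde\alpha\,\|\,\alpha)\le\delta\tanh(\delta/2)$ in every row.*

*Proof.* Each row is the normalization of a point of the cube $[1,e^{\Lambda_d+\delta}]^d$. It is therefore a convex combination of normalized vertices of that cube. By joint convexity of KL and convexity of $\mathcal M_{\Lambda_d-\delta}$, it suffices to treat a vertex with $m$ large coordinates. Replace these coordinates by $e^{\Lambda_d-\delta}$. The cost is zero if $m\in\{0,d\}$.

Otherwise, the cost is the divergence between two Bernoulli laws with log-odds $x_m-\delta$ and $x_m+\delta$, where $x_m=\log\frac{m(d-1)}{d-m}$. With $\psi(x)=\log(1+e^x)$, it equals
$$\int_{-\delta}^{\delta}(\delta-x)\,\psi''(x_m+x)\,dx .$$
The function $\psi''$ is even and decreasing in $|x|$. For $m=1$ we have $x_1=0$, and the integral is $\delta\tanh(\delta/2)$. For $m\ge2$ we have $x_m\ge\log2\ge2\delta$. Then $|x_m+x|\ge|x|$ throughout, so the integral is no larger. ∎

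### A.3. Regarding Sharpness

In this subsection, $r=d-1$. A ball of radius $R$ has at most $3r^R$ nodes.

*Proof of Theorem 3.* We prove the upper bounds first, and then the two lower bounds.

**Upper Bounds.** By (F1), Assumption 1 holds for every fixed $\Lambda<\Lambda_d$. By (F2), $g$ is bounded below. The function $h$ is continuous. For $0<\delta\le\Lambda_d$, we also have
$$h(\Lambda_d-\delta,\Lambda_d)=\Lambda_d\tanh(\delta/2)\qquad\text{if }d\le8\text{ or }\delta\le\delta_d.\tag{8}$$
Indeed, if $d\le8$, then $\Lambda_d\le2$, so the first term of (1) is at most $\delta$ and the second is at least $\delta$. If $d\ge9$ and $\delta\le\delta_d$, the first term is at most $1/2$. The second is at least $1/2$, because $\Lambda_d-\delta\ge3/2$.

Now let $\Lambda\uparrow\Lambda_d$. Theorem 1 and (8) give the upper bounds in (a), since $\tanh((\Lambda_d-\Delta)/2)=(r-\kappa)/(r+\kappa)$. Theorem 2 gives the bound $n^{O(1)}$ in (c). For $\Delta=\Lambda_d+\delta$ with $0<\delta\le\delta_d$, Lemmas 5 and 6 give the exponent
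$$\frac{\delta\tanh(\delta/2)}{\Lambda_d\tanh(\delta/2)}=\theta.$$
Since $\tau_{\max}$ is nondecreasing in $\Delta$, letting $\delta\to0$ gives the upper bound in (b).

**Lower Bounds Below the Threshold.** Rows of $T^{(k)}$ at distance greater than $2k$ have disjoint supports. So $S(T^{(k)})=2-o(1)$ for $k\le\frac13\log_rn$, and $\tau=\Omega(\log n)$.

For the sharp constant, fix $\Delta<\Lambda_d$ and $\epsilon\in(0,1/2)$. Put
$$v=\frac{r-\kappa}{r+\kappa},\qquad k=\Big\lfloor\frac{(1-2\epsilon)\log_rn}{v}\Big\rfloor,\qquad R=(1-\epsilon)\log_rn.$$
For a node $u$, consider the universal covering tree of $G$ rooted at $u$. Run a walk from the root that gives weight $\kappa$ to the parent and weight $1$ to each child. Let $\mu_t^u$ be the law of its projection to $G$ at time $t$.

Let $\mathcal B_t^u$ be the conditional law of the next projected position given the current one, with uniform rows at nodes of probability zero. This is the device of Derman and Strauch (1966). By convexity, $\mathcal B_t^u\in\mathcal M_\Delta$, and by construction $\mu_t^u\mathcal B_t^u=\mu_{t+1}^u$.

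Fix $u$, and let $W$ be the ball of radius $R$ around it. Away from the root, the depth of the tree walk is driven by independent $\pm1$ steps of mean $v$. Hoeffding's inequality and a union bound over the last visit to the root give
$$\mu_t^u(W^c)\le k\exp\big(-(R-1-vk)^2/(2k)\big)=n^{-\Omega(1)}\qquad(t\le k).$$

Given its depth, the tree walk is uniform on a sphere. Hence the matrix $(\mu_t^{u'}(j))_{u',j}$ is a mixture of non-backtracking walk matrices, and is doubly stochastic. The average of $\mu_t^{u'}(W)$ over $u'$ is thus $|W|/n\le3n^{-\epsilon}$. Choose $u'$ with $\sum_{t\le k}\mu_t^{u'}(W)=o(1)$.

Let $\mathcal B_t\in\mathcal M_\Delta$ take its rows in $W$ from $\mathcal B_t^u$ and its other rows from $\mathcal B_t^{u'}$. Then
$$\|\mu_t^u\mathcal B_t-\mu_{t+1}^u\|_1\le2\mu_t^u(W^c),\qquad\|\mu_t^{u'}\mathcal B_t-\mu_{t+1}^{u'}\|_1\le2\mu_t^{u'}(W).$$
By telescoping, rows $u$ and $u'$ of $\mathcal B_0\cdots\mathcal B_{k-1}$ give $W$ mass $1-o(1)$ and $o(1)$, respectively. Hence $\tau_{\max}>k$. This completes (a). Letting $\Delta\uparrow\Lambda_d$ and using monotonicity completes (b).

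**Lower Bound Above the Threshold.** By monotonicity, we may assume $0<\theta\le1$. Then $\kappa=r^{1+\theta}$. Fix $\zeta\in(0,\theta/5)$, and let $\xi\in(0,\zeta)$ be a small constant chosen in Step 6. Put
$$\beta=n^{\zeta-1},\qquad R=\log_r(n^\xi/\beta),\qquad R'=\log_r(n^{-2\xi}/\beta),\qquad k=\lfloor n^{\theta-4\zeta}\rfloor .$$
We construct $\mathcal A\in\mathcal M_\Delta$ with $S(\mathcal A^k)=2-o(1)$. This suffices, since $\zeta$ is arbitrary.

*Step 1: choosing anchors.* Put each node in a set $U$ of anchors independently with probability $\beta$. Let $\ell(i)=\operatorname{dist}(i,U)$ be the level of $i$, and let $a(i)$ be a nearest anchor. Call an ordered adjacent pair $(i,j)$ a *crossing* if $a(i)\ne a(j)$. If $U$ is empty, there are no crossings.

If $(i,j)$ is a crossing and $\ell(i)=l$, the ball of radius $l+2$ around $i$ contains two anchors. This has probability at most $\min\{1,(3\beta r^{l+2})^2\}$. Define
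$$Y_1=\sum_{\text{crossings }(i,j)}\kappa^{-\ell(i)},\qquad Y_2=\sum_{\substack{\text{crossings }(i,j)\\ \ell(i)\le R'}}r^{-\ell(i)}.$$
Splitting the sum over levels at $r^l=1/\beta$ and using $\theta\le1$, we get
$$\mathbb EY_1=O(n\beta^{1+\theta}\log n)=O(n^{2\zeta-\theta}\log n).$$
Similarly, $\mathbb EY_2=O(n\beta^2r^{R'})=O(\beta n^{1-2\xi})$. By Markov's inequality and the concentration of $|U|$, we can fix $U$ such that
$$|U|\ge\beta n/2,\qquad Y_1\le n^{3\zeta-\theta},\qquad Y_2\le\beta n^{1-3\xi/2}.$$

*Step 2: most nodes lie in $W=\{i:\ell(i)\le R\}$.* Apply (2) to a set of measure at most $q\eta$ and its neighborhood. It shows that the neighborhood is at least $e^\Lambda$ times as large as the set. Take $\Lambda$ close enough to $\Lambda_d$, depending on $\xi$. Then $\{\ell\le R-\frac\xi2\log_rn\}$ has measure greater than the constant $q\eta$.

Two sets $W_1,W_2$ at distance greater than $t$ have $\langle1_{W_1},P^t1_{W_2}\rangle_\pi=0$, which forces $\pi(W_1)\pi(W_2)\le(1-g)^{2t}$. Taking $t=\lfloor\frac\xi2\log_rn\rfloor$ gives $\pi(W)=1-o(1)$.

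*Step 3: the attention matrix.* Give each edge the weight $w_{ij}=\kappa^{-(\ell(i)+\ell(j))/2}$. Let $w_i=\sum_jw_{ij}=\Theta(\kappa^{-\ell(i)})$ and $\alpha_{ij}=w_{ij}/w_i$. Two neighbors of a node differ in level by at most $2$, so $\mathcal A\in\mathcal M_\Delta$. Let $X_t$ be the corresponding reversible chain, and let $\sigma\ge0$ be its hitting time of $U$.

A node $i\notin U$ has $n_-\ge1$ neighbors of lower level and $n_+\le r$ of higher level. Lower, equal and higher neighbors have relative weights $\kappa$, $\sqrt\kappa$ and $1$, with total $Z\le d\kappa$. For $y>1$,
$$\mathbb E_i\,y^{\ell(X_1)-\ell(i)}=1+(y-1)(n_+-\kappa n_-/y)/Z.\tag{9}$$
Put $z=\kappa/r=r^\theta$. The right side of (9) is at most $1$ for $y=z$. For $y=\sqrt z$, it is at most a constant $\lambda=\lambda(d,\kappa)\in(0,1)$.

*Step 4: reaching an anchor and staying near it.* By (9), for $i\in W$,
$$\mathbb E_i[z^{\ell(X_t)/2};\,t\le\sigma]\le\lambda^tz^{R/2}.$$
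Let $t_1=\lceil2\xi\log n/\log(1/\lambda)\rceil$ and $t_2=\lceil\log^2n\rceil$. Note that $z^{(R-R')/2}\le n^{3\xi/2}$. Markov's inequality, summed over $t\ge t_1$, shows that with probability $1-o(1)$, uniformly in $i\in W$,
$$\sigma\le t_2\qquad\text{and}\qquad\ell(X_t)\le R'\ \text{ for all }t_1\le t\le\sigma.\tag{10}$$

For an anchor $u$, stationarity of $(w_i)$ gives $\Pr_u(X_t=i,X_{t+1}=j)\le w_{ij}/w_u$. Hence the probability of any crossing in the $k$ steps after $\sigma$ is $O(kY_1)=o(1)$.

*Step 5: a density bound.* For $i\in W$, we have $1/w_i=O(r^Rz^{\ell(i)})$. By reversibility and (9) with $y=z$, for all $x\in V$ and $t\ge0$,
$$\begin{aligned}\sum_{i\in W}\Pr\nolimits_i(X_t=x,\ t\le\sigma)&=\sum_{i\in W}\frac{w_x}{w_i}\Pr\nolimits_x(X_t=i;\ X_1,\dots,X_t\notin U)\\&\le O(\kappa^{-\ell(x)}r^R)\,\mathbb E_x\big[z^{\ell(X_t)};\ X_1,\dots,X_t\notin U\big]\\&=O(r^{R-\ell(x)}).\end{aligned}\tag{11}$$
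The last step uses that the expectation is at most $z^{\ell(x)+1}$.

*Step 6: different nodes reach different anchors.* Let $X_0$ be uniform. Consider the event that $X_0\in W$ and the chain makes a crossing from a level at most $R'$ at some time $t\le\min(\sigma,t_2)$. By (11), its probability is $O(t_2r^RY_2/n)=O(t_2n^{-\xi/2})=o(1)$. Together with Steps 2 and 4, this shows that, with probability $1-o(1)$, we have $X_0\in W$, (10) holds, and
$$a(X_k)=X_\sigma=a(X_{\min(t_1,\sigma)}).$$
In particular, $a(X_k)\in U(X_0)$ with probability $1-o(1)$, where $U(i)=\{a(x):\operatorname{dist}(i,x)\le t_1\}$. We have $|U(i)|\le3r^{t_1}=O(n^{C\xi})$, with $C$ depending only on $d$ and $\kappa$.

On the other hand, fix any node $i$ and keep $X_0$ uniform. Applying (11) to the anchors in $U(i)$ gives
$$\Pr\big(a(X_k)\in U(i)\big)\le o(1)+O\big(|U(i)|\,t_2\,r^R/n\big)=o(1)+O\big(t_2\,n^{(C+1)\xi-\zeta}\big).$$
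Choose $\xi<\zeta/(C+1)$, so that this is $o(1)$ uniformly in $i$.

For independent uniform nodes $i$ and $j$, the set $\{x:a(x)\in U(i)\}$ therefore has expected mass $1-o(1)$ under row $i$ of $\mathcal A^k$, and $o(1)$ under row $j$. Hence $S(\mathcal A^k)=2-o(1)$, which completes (c). ∎
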